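\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{fullpage,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Counting the Mixture Components\\ that Stabilize Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent Gaussian mixtures were proposed as a cure for the exploding Lipschitz constants of invertible neural networks.
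We determine to what extent this cure works for inverse problems with a subanalytic forward map on a bounded domain, a class that includes analytic maps and ReLU networks.
For accuracy $\eps$ and Lipschitz constant $L\geq 2$ in the latent variable, the worst-case number of Gaussian components has the exact order $1+\log_+(\log\log(1/\eps)/\log L)$.
The upper bound holds uniformly in the measurement and the noise level and needs no nondegeneracy assumption.
The lower bound is attained by a quadratic map in two variables.
For logistic components, the dependence on $\eps$ disappears: every posterior is exactly a mixture of boundedly many $1$-Lipschitz images of the logistic distribution.
\end{abstract}

\section{Introduction}
A popular way of sampling from the posterior of an inverse problem is to push a simple latent distribution through the inverse of an invertible neural network (INN) \cite{Ard18,Ard19}.
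This is numerically reliable only if the inverse network has a moderate Lipschitz constant \cite{Behr}.
Hagemann and Neumayer \cite{HN} proved that this constant explodes when a standard normal latent variable has to produce a multimodal posterior.
They proposed the latent distribution $\sum_{i=1}^r p_i(y)\mathcal N(m_i,I_k)$ instead, with fixed means and with weights depending on the measurement $y$, and supported this choice by a one-dimensional example and by experiments.

The obstruction is by now well understood, see \cite{Cornish,Salmona,Tam}.
Much less is known about the remedy.
Lipschitz transport maps from a Gaussian exist for strongly log-concave targets \cite{Caf} and for log-Lipschitz perturbations \cite{FMS}, but for nonlinear problems the resulting bounds blow up as the noise level $\sigma$ tends to zero.
In approximation results for bi-Lipschitz flows such as \cite{IS}, the constants depend on the target.
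For a single Morse potential, Menz and Schlichting \cite{MS} split the Gibbs measure into pieces whose functional inequalities do not deteriorate at low temperature.
Posteriors of ill-posed problems are rarely of this type.
They concentrate near fibers of the forward map, which may have crossings, cusps and thin necks, and which bifurcate as $y$ varies.
It is thus unclear whether any number $r$ of components can serve all $y$ and $\sigma$.

We settle this question for all problems with a subanalytic forward map and a subanalytic prior density of bounded support.
For $\eps\in(0,1/3)$ and $L\geq2$, set
\[
\cR(\eps,L)\coloneqq 1+\log_+\Bigl(\frac{\log\log(1/\eps)}{\log L}\Bigr).
\]
Our results are as follows, where the constants depend neither on $y$ nor on $\sigma$.
\begin{itemize}
\item With $C\cR(\eps,L)$ Gaussian components and $L$-Lipschitz embeddings, every posterior is reproduced up to an error $\eps$ in total variation (Theorem~\ref{thm:gauss}). For fixed $L$, these are $O(\log\log\log(1/\eps))$ components, whereas quantization needs polynomially many in $1/\eps$.
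\item For $f(x)=(x_1x_2,x_2^2)$, at least $c\cR(\eps,L)$ components are necessary, even in the Wasserstein distance and for non-invertible generators of any latent dimension (Theorem~\ref{thm:lower}). This map is injective on the open unit square, so counting the solutions of $f(x)=y$ does not predict the number of components.
\item With logistic instead of Gaussian components, a fixed number of $1$-Lipschitz embeddings reproduces every posterior exactly (Theorem~\ref{thm:logistic}).
\end{itemize}
In particular, a fixed number $r$ of Gaussians does not remove the explosion in general, but for large $r$ it slows it down to $L=(\log(1/\eps))^{\exp(-\Theta(r))}$.
A fixed number of logistic components removes it.
We also assemble the embeddings into one invertible map, as required by the model of \cite{HN}.

Theorem~\ref{thm:logistic} may be read as a version for measures of the $C^1$ parametrization lemma of Yomdin and Gromov \cite{Yom,Gro}.
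That lemma and its refinements \cite{BN,CPW} cover a set by boundedly many Lipschitz charts, without prescribing how the charts distribute mass.
We borrow from \cite{CM,CPW} the idea of reducing to analytic functions of bounded monomials.
Measures with subanalytic densities were recently studied in connection with Sobolev embeddings \cite{Val}.
Here, the additional difficulties are the factor $\exp(-|f(x)-y|^2/2\sigma^2)$, which is not a subanalytic family, and the need for exact transport.
Our lower bound uses Gaussian isoperimetry as in \cite{Salmona}, applied at many scales to locate the mixture weights.

\paragraph{Outline}
Section~\ref{sec:pre} fixes the setting and collects the tools.
In Section~\ref{sec:tame}, we reduce posteriors to measures on polyhedra and treat logistic mixtures.
The matching bounds for Gaussian mixtures are proved in Section~\ref{sec:gauss}.
Section~\ref{sec:inn} contains the consequences for INNs, and Section~\ref{sec:con} discusses what remains open.

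\section{Preliminaries}\label{sec:pre}
\paragraph{Subanalytic Sets and Functions}
We call a set or function \emph{subanalytic} if it is globally subanalytic, i.e., definable in the real field with restricted analytic functions, see \cite{DM}.
This class contains semialgebraic functions and the restrictions of analytic functions to compact cubes.
It is closed under composition, inversion and differentiation, and it admits analytic cell decompositions.

We use the \emph{preparation theorem} of Parusi\'nski and Lion--Rolin \cite{Par,LR} in the form of \cite[Theorem~2.4]{CM}.
Let finitely many subanalytic functions on a subanalytic set $\Omega\subset\R^l\times\R$ be given.
Then $\Omega$ has a finite subanalytic partition into graphs over subsets of $\R^l$ and cylinders $\{(x,t):x\in B,\ \alpha(x)<t<\beta(x)\}$, where $\alpha,\beta$ are subanalytic or identically infinite, with the following property.
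For each cylinder there is a subanalytic $\vartheta\colon B\to\R$ whose graph misses the cylinder, such that each given function has the form
\begin{equation}\label{eq:prep}
a_0(x)|t-\vartheta(x)|^{e_0}\,U\bigl(a_1(x)|t-\vartheta(x)|^{e_1},\dots,a_p(x)|t-\vartheta(x)|^{e_p}\bigr)
\end{equation}
on it.
Here, the $a_i$ are subanalytic, the $e_i$ are rational, the argument of $U$ is bounded, and $U$ is analytic and of constant nonzero sign near the closure of the range of its argument.

\paragraph{Tame Inverse Problems}
Let $1\leq k\leq d$, let $\cX\subset\R^m\times[0,1]^d$ be subanalytic with fibers $\cX_\theta$ of dimension at most $k$, and let $w\colon\cX\to(0,\infty)$ and $V\colon\cX\to\R$ be subanalytic.
With the Hausdorff measure $\cH^k$, consider the probability measures
\[
\dx\mu_\theta(x)\propto w(\theta,x)\,e^{-V(\theta,x)}\,1_{\cX_\theta}(x)\dx\cH^k(x)
\]
for all $\theta\in\R^m$ for which the total mass on the right is finite and positive.
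We call $(\mu_\theta)$ a \emph{tame family} of dimension $k$.
Neither $\theta$ nor $w$ nor $V$ has to be bounded.
Unless stated otherwise, $c,C>0$ denote constants that depend only on the family and may change from line to line.

\begin{Example}\label{ex:tame}
Let $X$ have a subanalytic density $w$ on $[0,1]^d$ and let $f\colon[0,1]^d\to\R^n$ be subanalytic.
For instance, $f$ may be analytic near the cube, like the robot arm in \cite{HN} with bounded parameters, or a ReLU network.
If $Y=f(X)+\sigma\Xi$ with independent standard normal $\Xi$, the posteriors
\[
\dx\mu_{y,\sigma}(x)\propto w(x)\exp\bigl(-|f(x)-y|^2/2\sigma^2\bigr)\dx x,\qquad y\in\R^n,\ \sigma>0,
\]
form a tame family with $k=d$.
The same holds for Laplace or uniform noise.
If $Y=f(X)$ and $\D f$ has rank $n<d$ almost everywhere, the coarea formula gives posteriors proportional to $w\det(\D f\,\D f^{\mathrm T})^{-1/2}\cH^{d-n}$ on the regular part of $f^{-1}(y)$.
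They form a tame family with $k=d-n$.
The coefficients of a polynomial $f$ or the weights of a ReLU network can be included in $\theta$.
Our constants then depend on $f$ only through its degree or architecture.
\end{Example}

\paragraph{Transport Maps}
We write $G_\#\mu$ for the push-forward, $W_1$ for the $1$-Wasserstein distance and $\|\mu-\nu\|_{\mathrm{TV}}=\sup_B|\mu(B)-\nu(B)|$.
Let $\gamma_k=\mathcal N(0,I_k)$ and let $\lambda_k$ be the $k$-fold product of the \emph{logistic distribution}, whose distribution function is $(1+e^{-z})^{-1}$.
Embeddings and diffeomorphisms are of class $C^1$.

Let $\rho$ be a positive continuous probability density on an interval, with distribution function $F$.
Its logistic and Gaussian \emph{quantile maps} are the increasing maps $q$ that push $\lambda_1$ and $\gamma_1$ to $\rho$.
With the right-hand sides evaluated at $q$, they satisfy
\begin{equation}\label{eq:quant}
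q'=\frac{F(1-F)}{\rho}\quad\text{(logistic)},\qquad
q'\leq\frac{1-F}{\rho}\sqrt{2\log\frac1{1-F}}\quad\text{(Gaussian)}.
\end{equation}
The second relation is the bound $\E(Z\,|\,Z>z)\leq\sqrt{2\log(1/Q(z))}$ for $Z\sim\gamma_1$, where $Q(z)\coloneqq P(Z>z)$.
The Gaussian isoperimetric inequality \cite{Bor} implies for $L$-Lipschitz $g\colon\R^k\to\R$ and $h>0$ that
\begin{equation}\label{eq:iso}
\gamma_k(g>x)=Q(a)\quad\Longrightarrow\quad\gamma_k(g>x+h)\leq Q(a+h/L)\leq e^{-ah/L}Q(a).
\end{equation}
Bounded factors in a density are handled by the triangular map of Rosenblatt \cite{Ros}.
For Gaussians, related dimension-free bounds are given in \cite{FMS}.

\begin{lemma}\label{lem:unit}
Let $\eta\in\{\gamma_k,\lambda_k\}$ and $\varphi\in C^1(\R^k)$ with $|\varphi|\leq A$ and $|\nabla\varphi|\leq K$, where $K\geq1$.
Then some diffeomorphism of $\R^k$ with Lipschitz constant at most $C(A,k)K^{k-1}$ pushes $\eta$ to the normalization of $e^\varphi\eta$.
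\end{lemma}
\begin{proof}
Let $g$ and $\Lambda$ be the density and distribution function of one factor of $\eta$.
Since $g$ is even and log-concave, $\iota=g\circ\Lambda^{-1}$ is concave and symmetric about $1/2$.
Under the target, $x_i$ given $x_{<i}$ has a density $e^{\varphi_i(x_{\leq i})}g(x_i)$ with $|\varphi_i|\leq2A$ and $|\nabla\varphi_i|\leq2K$.
Let $F_i$ be its distribution function and $m_i=\min\{F_i,1-F_i\}$.
The triangular diffeomorphism $R$ with $R_i=\Lambda^{-1}\circ F_i$ pushes the target to $\eta$.
From $m_i\leq e^{2A}\min\{\Lambda(x_i),1-\Lambda(x_i)\}$ and concavity we get $\iota(F_i)\leq e^{2A}g(x_i)$, so $\partial_iR_i\geq e^{-4A}$.
For $j<i$, we have $|\partial_jF_i|\leq2Km_i$ and $\iota(F_i)\geq2g(0)m_i$, so $|\partial_jR_i|\leq K/g(0)$.
Inverting the triangular matrix $\D R$ gives the claim for $R^{-1}$.
\end{proof}

\section{Analyzing the Posteriors of Tame Problems}\label{sec:tame}
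\paragraph{Reduction to Polyhedra}
In suitable logarithmic coordinates, a tame measure becomes an explicit measure on a polyhedron.
The polyhedron may be very large or unbounded, but the coordinate map contracts exponentially away from its faces.

\begin{Proposition}\label{prop:normal}
Let $(\mu_\theta)$ be a tame family.
Up to a $\mu_\theta$-null set, each $\cX_\theta$ is a disjoint union of at most $C$ sets $\Phi(P)$, where $P=\{u\in\R^k:\ell_1(u),\dots,\ell_J(u)>0\}$ with affine $\ell_j$ and $\Phi\colon P\to\R^d$ is an embedding, such that the following holds.
\begin{enumerate}[(i)]
\item Up to normalization, $\mu_\theta$ restricted to $\Phi(P)$ equals $\Phi_\#(e^\varphi\nu)$, where
\begin{equation}\label{eq:nu}
\dx\nu(u)=1_P(u)\exp\bigl(\langle a,u\rangle+\kappa e^{u_1}\bigr)\dx u,\quad\kappa\in\{-1,0,1\},\quad P\subset\{u_1>0\}\text{ if }\kappa\neq0.
\end{equation}
\item The function $\varphi$ is smooth, $|\varphi|\leq C$, and for $u\in P$ and $\xi\in\R^k$,
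\begin{equation}\label{eq:contract}
|\D\Phi(u)\xi|+|\D\varphi(u)\xi|\leq C\sum_{j=1}^Je^{-\ell_j(u)}|\langle\nabla\ell_j,\xi\rangle|.
\end{equation}
\item The tuple $(a,\nabla\ell_1,\dots,\nabla\ell_J)$ belongs to a finite list that does not depend on $\theta$.
\end{enumerate}
\end{Proposition}
\begin{proof}
A \emph{monomial} is a function $b(\theta)v_1^{e_1}\cdots v_k^{e_k}$ with $b>0$ and fixed real exponents.
A \emph{monomial domain} is a subset of $\Theta\times(0,\infty)^k$, $\Theta\subset\R^m$, given by finitely many strict inequalities between monomials.
A function on it is \emph{regular} if it equals $U\circ M$, where $M$ is a bounded tuple of monomials and $U$ is analytic near the closure of the range of $M$.
A \emph{unit} is a regular function with a positive lower bound.
A function is \emph{prepared} if it is zero or, up to sign, a monomial times a unit.
Products of prepared functions and real powers of positive ones are prepared, and bounded prepared functions are regular.
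Composing a tuple of regular functions with a function that is analytic near the closure of its range gives a regular function.

\emph{Claim.}
Given finitely many subanalytic functions on a subanalytic $\Omega\subset\R^m\times\R^k$, there are finitely many maps $(\theta,v)\mapsto(\theta,\Psi_\theta(v))$ from monomial domains into $\Omega$ with these properties.
For each $\theta$, the $\Psi_\theta$ are analytic diffeomorphisms onto disjoint open sets that cover $\Omega_\theta$ up to a null set.
The pull-backs of the given functions and $\det\D\Psi_\theta$ are prepared.
The first component of $\Psi_\theta$ is an affine function of $v_1$ alone.

For $k=0$, we split $\Omega$ according to signs.
For the step from $k-1$ to $k$, apply the preparation theorem in the last variable $t$.
The graphs have null fibers and are dropped.
On a cylinder, we split the base according to the sign of $t-\vartheta$ and use $t'=|t-\vartheta|$ as last variable, so that its range is $\alpha<t'<\beta$ with $0\leq\alpha<\beta\leq\infty$.
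By induction, we may assume that the base is a monomial domain on which $\vartheta$, $\alpha$, all coefficients in \eqref{eq:prep} and, if finite, $\beta$ and $\beta-\alpha$ are prepared.
Choose constant multiples $\alpha^+\geq2\alpha$ and $\beta^-\leq\beta/2$ of the monomial parts of $\alpha$ and $\beta$, with $\alpha^+=0$ if $\alpha=0$ and $\beta^-=\infty$ if $\beta=\infty$.
Up to a set with null fibers, the base splits into monomial domains on which either $\alpha^+<\beta^-$ or $\alpha^+\geq\beta^-$.

In the first case, cut the range of $t'$ at $\alpha^+$ and $\beta^-$.
The middle band is a monomial domain with $v_k=t'$.
In the second case, $\beta/\alpha$ is bounded and we make no cut.
Every nonempty band other than a middle one has the form $\zeta<t'<\zeta+\delta$ with positive prepared $\zeta,\delta$ and bounded $\delta/\zeta$.
There, we put $t'=\zeta(1+v_k\delta/\zeta)$ with $0<v_k<1$.
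In all cases $t'$ is prepared, hence so is \eqref{eq:prep}.
The Jacobian of the base map is multiplied by $\pm1$ or $\pm\delta$, and $t$ is affine in $v_k$.
This proves the claim.

By cell decomposition, we may assume that each $\cX_\theta$ is an analytic graph over an open cell in $\R^k$, on which $V$ is analytic and each $\partial_jV$ has constant sign.
The area element is absorbed into $w$.
If all $\partial_jV$ vanish, $V$ depends only on $\theta$ and we take $\kappa=0$.
Otherwise, let $j$ be the largest index with $\partial_jV\neq0$.
As fibers of cells are connected, $V$ is independent of $x_{>j}$ and strictly monotone in $x_j$.
So we can use $V$ as a coordinate in place of $x_j$.
We list it first and absorb the Jacobian into $w$.

Now apply the claim to $w$ and to the $d$ components of the parametrization of $\cX_\theta$.
The latter are bounded and thus become regular.
If $V$ is a coordinate, it becomes $b_0(\theta)-\kappa b_1(\theta)v_1$ with $\kappa=\pm1$, and we rescale $v_1$ to get $b_1=1$.
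Set $u_i=\log v_i$.
The monomial domain turns into a polyhedron, and the density takes the form in (i) with regular $\varphi$.
If $\kappa\neq0$, we cut at $u_1=0$.
On the part $u_1<0$, the term $\kappa e^{u_1}$ is regular and is moved into $\varphi$.
Finally, every bounded monomial occurring in $\Phi$ or $\varphi$ can be written as $Ce^{-\ell}$ with $\ell$ affine and positive on $P$.
Adding these $\ell$ to the list $\ell_1,\dots,\ell_J$, we obtain \eqref{eq:contract} from the chain rule.
\end{proof}

\paragraph{Transport on Intervals}
We need two estimates for logistic quantile maps.
The first one is a standard consequence of log-concavity.

\begin{lemma}\label{lem:lc}
The logistic quantile map of a log-concave density on an interval $I$ satisfies
\[
q'(z)\leq\min\Bigl\{\dist(q(z),\partial I),\frac{2|I|}{1+|z|}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\inf I$ be finite.
The function $-\log(1-F)$ is convex and vanishes at $\alpha$.
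Hence \eqref{eq:quant} gives $q'\leq(q-\alpha)F/(-\log(1-F))\leq q-\alpha$.
For $z\geq0$, we also have $-\log(1-F(q(z)))=\log(1+e^z)\geq(1+z)/2$.
The remaining bounds follow by reflection.
\end{proof}

The second estimate deals with the factor $\exp(\kappa e^{u_1})$ in \eqref{eq:nu}.

\begin{lemma}\label{lem:dexp}
Let $\kappa=\pm1$ and let $h(s)\exp(\kappa e^s)$ be a positive $C^1$ probability density on $(s_0,s_1)\subset(0,\infty)$ with
\begin{equation}\label{eq:h}
-K-\frac K{s_1-s}\leq(\log h)'(s)\leq K+\frac K{s-s_0}.
\end{equation}
Then its logistic quantile map satisfies $q'(z)\leq C(K)/(1+|z-z^*|)$ for some $z^*\in\R$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $K$.
Let $\pi$ and $F$ be the density and distribution function of $x=e^s\in(x_0,x_1)$, where $x_0\geq1$.
Let $\Delta(x)$ be the distance to the endpoints and $\delta=\min\{1,\Delta\}$.
Using $\log t\geq1-1/t$, we get with $K'=2K+1$ that
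\begin{equation}\label{eq:pi}
-\frac{K'}x-\frac{K'}{x_1-x}\leq(\log\pi)'(x)-\kappa\leq\frac{K'}x+\frac{K'}{x-x_0},
\end{equation}
and in particular $|(\log\pi)'-\kappa|\leq2K'/\Delta$.
We show that
\begin{equation}\label{eq:two}
c\,\delta\pi\leq\min\{F,1-F\}\leq C\delta\pi.
\end{equation}
The lower bound holds since $\pi\geq c\pi(x)$ within distance $\delta(x)/2$ of $x$.
If $\Delta(x)\leq4K'$, then \eqref{eq:pi} gives $\pi\leq C\pi(x)$ between $x$ and the nearest endpoint, which yields the upper bound.
If $\Delta(x)>4K'$, move from $x$ in the direction $-\kappa$.
Then $\pi$ decays exponentially with rate at least $1/2$ as long as $\Delta\geq4K'$, and the mass beyond that range is controlled by the previous case.
This proves \eqref{eq:two}.

By \eqref{eq:quant}, the map $X=e^q$ satisfies $c\,\delta(X)\leq X'\leq C\delta(X)$.
Let $z^*\leq z^{**}\leq\infty$ be the endpoints of the interval on which $\delta(X)$ is maximal.
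On this interval, $X(z)\geq1+c(z-z^*)$.
At distance $t$ from it, $\delta(X)\leq e^{-ct}$.
Since $X\geq1$ is increasing and $q'=X'/X$, the assertion follows.
\end{proof}

\paragraph{Transport on Polyhedra}
The next proposition is the core of the argument.
Its constant does not depend on the positions of the faces.
We write $\osc_P\ell=\sup_P\ell-\inf_P\ell\in[0,\infty]$.

\begin{Proposition}\label{prop:poly}
Let $P=\{\ell_1,\dots,\ell_J>0\}\neq\emptyset$ and let $\nu$ as in \eqref{eq:nu} be finite.
Up to a null set, $P$ is a disjoint union of at most $C$ open sets $B$, each of which has a diffeomorphism $H\colon\R^k\to B$ and a point $z^*\in\R\times\{0\}^{k-1}$ with $H_\#\lambda_k=\nu(\cdot\,|B)$ and
\begin{equation}\label{eq:H}
|\partial_i(\ell_j\circ H)(z)|\leq C\min\Bigl\{1+\ell_j(H(z)),\ \frac{1+\osc_P\ell_j}{1+|z_i-z_i^*|}\Bigr\}\qquad\text{for all }i,j,z.
\end{equation}
Here, $C$ depends only on $a$ and the gradients $\nabla\ell_j$.
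\end{Proposition}
\begin{proof}
If $\kappa\neq0$ and $k=1$, this is Lemma~\ref{lem:dexp}.
Otherwise, we make a fixed linear change of coordinates so that the density depends only on a base variable $\xi$.
For $\kappa=0$, we take $\xi=t\in\R$ with $\langle a,u\rangle=a_2t$.
For $\kappa\neq0$, we take $\xi=(s,t)\in\R^2$ with $s=u_1$ and $\langle a,u\rangle=a_1s+a_2t$.
The slices $P_\xi\subset\R^p$, $p=k-\dim\xi$, have a common recession cone.
They are bounded because $\nu$ is finite.

\emph{Decomposition.}
Each vertex of a slice solves $p$ independent equations $\ell_j(\xi,\cdot)=0$.
The solution $v(\xi)$ of such a system is affine in $\xi$.
Split the base into at most $C$ open cells on which all functions $\ell_j(\xi,v(\xi))$ have constant sign.
These cells are intervals or sets $\{s_0<s<s_1,\ \alpha(s)<t<\beta(s)\}$ with $\alpha,\beta$ affine or infinite.
Over a cell, the slices are all empty or have the same face lattice, and each face has a fixed direction space.

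Subdivide the slices barycentrically.
A flag of faces $F_0\subset\dots\subset F_p$ gives the simplex with vertices $v_0(\xi),\dots,v_p(\xi)$, where $v_i$ is the average of the vertices of $F_i$.
Let $B$ be the union of these open simplices over the cell.
The height of $v_i$ over $F_{i-1}$ is a constant multiple of $\omega_i(\xi)\coloneqq\ell_j(\xi,v_i(\xi))$, where $\ell_j$ vanishes on $F_{i-1}$ but not on $F_i$.
So the volume of the simplex is proportional to the product $\omega_1\cdots\omega_p$ of positive affine functions.
The linear parts of $\alpha,\beta,v_i,\omega_i$ come from a finite list determined by $a$ and the $\nabla\ell_j$.

Under $\nu(\cdot\,|B)$, the barycentric coordinates are uniformly distributed and independent of $\xi$.
By stick-breaking, they are multi-affine functions of independent variables $\tau_1,\dots,\tau_p\in(0,1)$ with log-concave densities proportional to $(1-\tau_i)^{p-i}$.
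We define $H$ by generating $t,\tau_1,\dots,\tau_p$ if $\kappa=0$, and $s,t,\tau_1,\dots,\tau_p$ if $\kappa\neq0$, in this order from $z_1,\dots,z_k$ with their conditional logistic quantile maps.

\emph{The variables $t$ and $\tau_i$.}
Each of them has a log-concave conditional density on an interval $I$.
When the other variables are fixed, $\ell_j$ is a positive affine function on $I$.
The modulus of its slope is therefore at most $\ell_j/\dist(\cdot,\partial I)$ and at most $\osc_P\ell_j/|I|$.
Lemma~\ref{lem:lc} gives \eqref{eq:H} with $z_i^*=0$.
This finishes the case $\kappa=0$.

\emph{The variable $s$.}
Its density is proportional to $h(s)\exp(\kappa e^s)$ with
\[
h(s)=\int_{\alpha(s)}^{\beta(s)}e^{a_1s+a_2t}\prod_{i=1}^p\omega_i(s,t)\dx t.
\]
As $\nu$ is finite, one of $\alpha,\beta$ is finite.
Substitute $t=\alpha+\tau(\beta-\alpha)$, $t=\alpha+\tau$ or $t=\beta-\tau$, as appropriate.
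For fixed $\tau$, the integrand is the exponential of an affine function of $s$ with bounded slope, times at most $k$ positive affine functions on $(s_0,s_1)$.
Every such integrand satisfies \eqref{eq:h} with $K=C$, hence so does $h$.
Lemma~\ref{lem:dexp} gives $|\partial s/\partial z_1|\leq C/(1+|z_1-z_1^*|)$.

It remains to control how $t$ reacts to $s$.
The conditional density of $t$ is proportional to $e^{a_2t}\prod_lg_l(t-e_l(s))$, where each $g_l$ is one of the log-concave functions $t_+$, $t_-$, $1_{t>0}$, $1_{t<0}$ and each $e_l$ is affine with bounded slope.
For log-concave $g$, $e\geq e'$ and $t\leq t'$, we have
\[
g(t-e)\,g(t'-e')\leq g(t'-e)\,g(t-e').
\]
This monotone likelihood ratio property passes to products and implies stochastic domination.
Thus each quantile is nondecreasing in the vector $(e_l)$.
It also moves by $\Delta$ if all $e_l$ move by $\Delta$.
Consequently, it is $1$-Lipschitz in $(e_l)$ for the maximum norm, and $|\partial t/\partial s|\leq C$ for fixed $z_2$.
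Since the $v_i$ have bounded slopes, $|\partial_1H|\leq C/(1+|z_1-z_1^*|)$, which implies \eqref{eq:H} for $i=1$.
\end{proof}

\paragraph{Stability with Logistic Mixture Models}
The two propositions combine to give our first main result.

\begin{theorem}\label{thm:logistic}
For every tame family of dimension $k$ there is a constant $C$ with the following property.
For each $\theta$, there are $r\leq C$ embeddings $G_i\colon\R^k\to\R^d$ with disjoint images $A_i\subset\cX_\theta$ such that
\[
\Lip(G_i)\leq1\qquad\text{and}\qquad\mu_\theta=\sum_{i=1}^r\mu_\theta(A_i)\,(G_i)_\#\lambda_k.
\]
\end{theorem}
\begin{proof}
Take $\Phi,\varphi$ from Proposition~\ref{prop:normal} and $H$ from Proposition~\ref{prop:poly}.
Since $(1+\ell)e^{-\ell}\leq1$, the bounds \eqref{eq:contract} and \eqref{eq:H} show that $\Phi\circ H$ and $\varphi\circ H$ are $C$-Lipschitz.
Composing $\Phi\circ H$ with the diffeomorphism that Lemma~\ref{lem:unit} provides for $\varphi\circ H$, we obtain the assertion with $\Lip(G_i)\leq C$.

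To remove this constant, condition $\mu_\theta$ on a cube $x_0+[0,h)^d$ and rescale the cube to unit size.
With $(\theta,x_0,h)$ as parameter, these measures form a single tame family.
Let $C'$ be the Lipschitz bound for that family.
Cover $[0,1]^d$ by disjoint cubes of side length $h=1/C'$, decompose each of them and scale back.
\end{proof}

\section{Counting Gaussian Components}\label{sec:gauss}
\paragraph{Stability with Gaussian Mixture Models}
The logistic distribution is not a Lipschitz image of a Gaussian.
However, by the second bound in \eqref{eq:H}, we only need Lipschitz continuity in a weaker metric.
Fix an integer $N\geq2$ and $b\geq0$, put $\omega(t)=\min\{1,N/|t|\}$, and let $\eta$ be the measure with density $e^{-x_1-\dots-x_k}$ on $(0,\infty)^k$.
We call an open set $A\subset(0,\infty)^k$ \emph{$K$-good} if there is a diffeomorphism $E\colon\R^k\to A$ with $E_\#\gamma_k=\eta(\cdot\,|A)$ and
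\[
\omega(E_1-b)|\nabla E_1|+\sum_{i=2}^k\omega(E_i)|\nabla E_i|\leq K.
\]

\begin{lemma}\label{lem:good}
Up to null sets, $\{x_1<b\}$ and $\{x_1>b\}$ can be partitioned
\begin{enumerate}[(i)]
\item for every $K\geq N$, into at most $C\bigl(1+\log_+(\log(b+2)/\log K)\bigr)$ sets that are $CK$-good;
\item into at most $C\bigl(N^{8k}+\log\log(b+3)\bigr)$ sets that are $C$-good.
\end{enumerate}
Here, $C$ depends only on $k$.
\end{lemma}
\begin{proof}
Consider the exponential distribution conditioned on $(\alpha,\beta)$.
At a point $x$, we have $(1-F)/\rho=1-e^{x-\beta}\eqqcolon\delta$ and $1-F\geq\delta e^{\alpha-x}$.
By \eqref{eq:quant} and the lower bound on the density, respectively, its Gaussian quantile map satisfies
\begin{equation}\label{eq:exp}
q'\leq1+\sqrt{2(q-\alpha)},\qquad\text{and}\qquad q'\leq2(\beta-\alpha)\quad\text{if }\beta-\alpha\leq1.
\end{equation}

(i) Cut only the range of $x_1$, at $b$ and at the points $b-K^{2^j}$, $j\geq0$, and use products of quantile maps.
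On an interval contained in $(b-t^2,b-t)$, \eqref{eq:exp} gives $\omega(q-b)q'\leq3N$.
On $(b-K,b)$, on $(b,\infty)$ and in the other coordinates, the weighted derivative is at most $1+\sqrt{2K}$.

(ii) Let $\mathcal I$ be the partition of $(0,\infty)$ into $N^8$ intervals of length $N^{-4}$ and the tail $(N^4,\infty)$.
By \eqref{eq:exp}, we have $\omega(q)q'\leq C$ on each of them.
Taking products, with the first factor shifted by $b$, settles $\{x_1>b\}$.

For $\{x_1<b\}$, products would multiply the two terms in the asserted bound.
To avoid this, we bend the cuts.
Write $x'=(x_2,\dots,x_k)$ and set
\[
\psi(t)=N^4\bigl(1-e^{-t/N^3}\bigr),\qquad\Psi(x')=\sum_{i\geq2}\psi(x_i)\in[0,(k-1)N^4].
\]
If $b>1+kN^4$, we split $\{x_1<b\}$ into two \emph{bands} and the \emph{bulk}, namely
\[
\{0<x_1<1+\Psi\},\qquad\{b-kN^4+\Psi<x_1<b\},\qquad\{1<x_1-\Psi<b-kN^4\}.
\]
Otherwise, we regard $\{0<x_1<b\}$ as a single band.

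On a band, write $x_1=h_0(x')+v\,h(x')$ with $0<v<1$.
Here, $h\leq2kN^4$, and $h$ is constant or at least $1$.
In the coordinates $(v,x')$, the density is $e^\chi e^{-x_2-\dots-x_k}$ with $\chi=\log h-x_1$.
The derivatives of $x_1$ and $\chi$ are bounded by $2kN^4$ with respect to $v$ and by $3\psi'(x_i)$ with respect to $x_i$.
Cut the range of $v$ into intervals of length $N^{-4}$, and the range of each $x_i$ according to $\mathcal I$.
On the tail, $\int\psi'=N^4e^{-N}\leq C$ and $\psi'(t)(1+\sqrt{2t})\leq C$.
Hence $\chi$ has oscillation at most $C$ on each box.
Moreover, $x_1$ and $\chi$ become $C$-Lipschitz when composed with the product of the Gaussian quantile maps of the uniform law for $v$ and the exponential laws for $x'$.
By Lemma~\ref{lem:unit}, each of these at most $CN^{8k}$ boxes yields a $C$-good set.

On the bulk, use $\tilde x=x_1-\Psi$ as first coordinate.
The measure becomes a product with density $e^{-\tilde x}\prod_{i\geq2}e^{-g(x_i)}$, where $g(t)=t+\psi(t)\leq2Nt$.
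Further,
\begin{equation}\label{eq:far}
b-x_1\geq(b-\tilde x)/k\geq N^4.
\end{equation}
Let $q$ be the Gaussian quantile map of the density proportional to $e^{-g}$ on $(0,\infty)$.
As $g$ is subadditive, $1-F\geq e^{-g}$.
As $g'\geq1$ everywhere and $g'\geq Ne^{-2}$ on $(0,2N^3)$, we have $(1-F)/\rho\leq1$ everywhere and $(1-F)/\rho\leq C/N$ on $(0,N^3]$.
So \eqref{eq:quant} gives $q'\leq2\sqrt{Nq}$, and $q'\leq C\sqrt{q/N}$ where $q\leq N^3$.
It follows that $\omega(q)q'\leq C$ and $\psi'(q)q'\leq2N^3$.
Since $\omega(x_1-b)\leq N^{-3}$ by \eqref{eq:far}, the coordinates $x'$ need no cuts at all.

Finally, cut the range of $\tilde x$ at the points $b-t_j$, where $t_0=kN^4$ and $t_{j+1}=t_j^{3/2}$.
This gives at most $C\log\log(b+3)$ intervals.
By \eqref{eq:exp} and \eqref{eq:far}, the weighted derivative on the interval ending at $b-t_j$ is at most $3t_j^{3/4}\cdot kN/t_j\leq3k$.
\end{proof}

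\begin{theorem}\label{thm:gauss}
For every tame family of dimension $k$ there is a constant $C$ with the following property.
For each $\theta$, $\eps\in(0,1/3)$ and $L\geq2$, there are $r\leq C\cR(\eps,L)$ embeddings $G_i\colon\R^k\to\R^d$ with disjoint images $A_i\subset\cX_\theta$ such that
\[
\Lip(G_i)\leq L,\qquad(G_i)_\#\gamma_k=\mu_\theta(\cdot\,|A_i)\qquad\text{and}\qquad\sum_{i=1}^r\mu_\theta(A_i)\geq1-\eps.
\]
In particular, $\|\mu_\theta-\sum_ip_i(G_i)_\#\gamma_k\|_{\mathrm{TV}}\leq\eps$ for weights $p_i\propto\mu_\theta(A_i)$.
\end{theorem}
\begin{proof}
We may assume that $\eps$ is small.
It suffices to obtain error $C\eps$ and Lipschitz constant $CL$, because $\cR(\eps/C,L)\leq C\cR(\eps,L)$ and a constant factor in $L$ is removed by subdivision as in the proof of Theorem~\ref{thm:logistic}.
Fix a piece $(P,\Phi,\varphi,\nu)$ from Proposition~\ref{prop:normal} and put
\[
M=\log(1/\eps),\qquad N=\lceil\log\log\log M\rceil,\qquad N_0=0,\quad N_1=N,\quad N_{l+1}=e^{N_l}\ \ (l\geq1).
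\]
The conditions $N_{l_j}<\ell_j<N_{l_j+1}$, $j=1,\dots,J$, cut $P$ into polyhedra $P'$.

We first show that boundedly many $P'$ carry almost all mass.
The cube $[-M,M]^k$ has $\lambda_k$-measure at least $1-2k\eps$.
For each map $H$ from Proposition~\ref{prop:poly}, the function $\log(1+\ell_j\circ H)$ varies by at most $CM$ on this cube.
Since $N_5\geq e^M$, the range of $\ell_j\circ H$ on the cube contains no interval $(N_l,N_{l+1})$ with $l\geq5$, so it meets at most six of these intervals.
Hence at most $C$ polyhedra $P'$ carry a fraction $1-2k\eps$ of $\nu$.
We discard the others.

On each $P'$, we have $e^{-\ell_j}(1+\osc_{P'}\ell_j)\leq2N$.
Apply Proposition~\ref{prop:poly} to $P'$, keeping the $\ell_j$ among its defining functions.
For the resulting maps $H$, \eqref{eq:contract} and \eqref{eq:H} give
\[
|\partial_i(\Phi\circ H)|+|\partial_i(\varphi\circ H)|\leq C\omega(z_i-z_i^*).
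\]
On each orthant, the substitution $x_i=\log((1+e^{|z_i|})/2)$ turns the conditioned measure $\lambda_k$ into $\eta$.
It satisfies $|\partial z_i/\partial x_i|\leq2$ and $\bigl|x_i-|z_i|\bigr|\leq1$.
So the derivatives with respect to $x_1$ and $x_i$, $i\geq2$, are bounded by $C\omega(x_1-b)$ and $C\omega(x_i)$, where $b=|z_1^*|$.
If $b>M$, we discard $\{x_1>M\}$, which has mass $\eps$, and replace $b$ by $M$.
This is allowed since $\omega(x_1-b)\leq\omega(x_1-M)$ for $x_1<M$.
As $|\varphi|\leq C$, the total discarded $\mu_\theta$-mass is at most $C\eps$.

On a $CK$-good set with $K\geq1$, both $\Phi$ and $\varphi$ are $CK$-Lipschitz functions of the Gaussian variable.
Lemma~\ref{lem:unit} then provides an embedding that pushes $\gamma_k$ to the corresponding conditioned measure $\mu_\theta$ and has Lipschitz constant at most $CK^k$.
If $L\geq N^k$, we use Lemma~\ref{lem:good}(i) with $K=L^{1/k}$ and obtain at most $C\cR(\eps,L)$ sets.
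If $L<N^k$, we use Lemma~\ref{lem:good}(ii).
In this case, $N^{8k}\leq\log\log M\leq2\cR(\eps,L)$ for small $\eps$, so the count is the same.
\end{proof}

\paragraph{Instability with Too Few Components}
The order $\cR(\eps,L)$ cannot be improved for any $\eps$ and $L$.
The mechanism is that a Lipschitz image of a Gaussian decays ever faster along its tail.
A posterior tail whose decay slows down must therefore be taken over again and again by lighter components.

\begin{theorem}\label{thm:lower}
Let $f(x)=(x_1x_2,x_2^2)$, with the uniform prior on $[0,1]^2$ and Gaussian noise.
There is an absolute constant $c>0$ such that for every $\eps\in(0,1/3)$ there are $\sigma>0$ and $y\in f([0,1]^2)$ with the following property.
If $L\geq2$, $k$ is arbitrary, $G_1,\dots,G_r\colon\R^k\to\R^2$ are $L$-Lipschitz and $p$ is a probability vector with
\[
W_1\Bigl(\mu_{y,\sigma},\sum_{i=1}^rp_i(G_i)_\#\gamma_k\Bigr)\leq\eps,
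\]
then $r\geq c\cR(\eps,L)$.
\end{theorem}
\begin{proof}
We may assume that $M=\log(1/\eps)$ is large.
Take $y=(\sigma^{1/2}M^{-1/4},\sigma M^{1/2})$, which lies in $f([0,1]^2)$ for small $\sigma$.
With $x_2=y_1v$, the posterior density of $(x_1,v)\in(0,1)\times(0,1/y_1)$ is proportional to
\[
\frac{y_1}\sigma\exp\Bigl(-\frac{y_1^2}{2\sigma^2}(x_1v-1)^2\Bigr)\cdot\exp\Bigl(-\frac{(v^2-M)^2}{2M}\Bigr).
\]
As $\sigma\to0$, we have $y_1/\sigma\to\infty$.
The integral of the first factor against a continuous function $\phi(x_1)$ is bounded uniformly in $v$ and $\sigma$, and it tends to $\sqrt{2\pi}\,\phi(1/v)v^{-1}1_{v>1}$ for $v\neq1$.
By dominated convergence, the law of $x_1$ tends to that of $\xi^{-1/2}$, where $\xi$ has the density
\[
\delta\,\xi^{-1}\exp\bigl(\xi-\xi^2/2M\bigr)\quad\text{on }(1,\infty),\qquad\text{with}\quad\delta\geq\frac{e^{-M/2}}{\sqrt{2\pi M}}\geq2M\eps.
\]
Fix $\sigma$ such that these two laws have $W_1$-distance at most $\eps$.

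Let $g_i$ be the first component of $G_i$, $S_i(x)=p_i\gamma_k(g_i>x)$ and $S=\sum_iS_i$.
Put $t_0=C_0(L^2+\log r)$ with a large absolute constant $C_0$.
Consider any $t\in[t_0,\sqrt M]$ and set $h=t^{-1/2}$.
The mixture of the laws of the $g_i$ is within $W_1$-distance $2\eps$ of the law of $\xi^{-1/2}$, and $2\eps/h\leq\delta$.
Therefore
\begin{align*}
S(2h)&\leq P(\xi<t)+\delta\leq2\delta e^t,\\
S(3h)&\geq P(\xi<t/16)-\delta\geq\delta\bigl(16\,t^{-1}e^{t/16-2}-1\bigr)\geq\delta e^{t/20}.
\end{align*}
Since $r\leq e^{t/40}$, some $i$ satisfies $p_i\geq S_i(3h)\geq\delta e^{t/40}$.
Write $S_i(2h)=p_iQ(a)$ with $a\in[-\infty,\infty)$.
By \eqref{eq:iso}, $e^{ah/L}\leq S_i(2h)/S_i(3h)\leq e^{2t}$, i.e., $a\leq2Lt^{3/2}$.
Using $Q(x)\geq e^{-x^2}$ for $x\geq2$, we conclude that
\[
p_i\leq2\delta\exp(t+4L^2t^3)\leq\delta\exp(t^4).
\]
Thus, for every $t\in[t_0,\sqrt M]$, the interval $[t/40,t^4]$ contains one of the $r$ numbers $\log(p_i/\delta)$.
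For $t=t_0^{5^j}$, $j=0,\dots,r$, these intervals are disjoint, which forces $t_0^{5^r}>\sqrt M$.
As $\log t_0\leq Cr\log L$, we get $\log M/\log L\leq Cr5^r$, and hence $\cR(\eps,L)\leq Cr$.
\end{proof}

\section{Building INNs from the Components}\label{sec:inn}
As in the theoretical part of \cite{HN}, we treat an INN as an invertible map and do not fix an architecture.
A single $L$-Lipschitz generator $S$ applied to $\sum_ip_i\mathcal N(m_i,I_k)$ is covered by Theorem~\ref{thm:lower} with $G_i=S(m_i+\cdot)$, wherever the means are placed.
We now show that the upper bounds carry over to single invertible maps as well.

\paragraph{Gluing}
We use the following consequence of the disc theorem, see \cite{Pal} and \cite[Section~8.3]{Hir}.
For $d\geq2$, orientation preserving embeddings into $\R^d$ that are defined near finitely many disjoint compact convex subsets of $\R^d$ and map them to disjoint sets agree on these subsets with one compactly supported diffeomorphism.
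Let $B_\varrho\subset\R^k$ be the closed ball of radius $\varrho$ around $0$ and $a_i=(3i(\varrho+2),0,\dots,0)\in\R^k$.

\begin{lemma}\label{lem:glue}
Let $n\geq0$, $d=n+k\geq2$, and let $Y_j\subset\R^n$ be finitely many disjoint closed balls (one point if $n=0$).
Let $g_{ij}$ be finitely many orientation preserving embeddings into $\R^d$, defined near $Y_j\times B_{\varrho+1}$, with disjoint images and $\|\D_zg_{ij}\|\leq L$.
Then, for all sufficiently large $K$, there is a diffeomorphism $S\colon\R^n\times\R^k\to\R^d$ with $\Lip(S(y,\cdot))\leq L$ for all $y$ and $S(y,Ka_i+z)=g_{ij}(y,z)$ on $Y_j\times B_\varrho$.
\end{lemma}
\begin{proof}
Choose a compactly supported diffeomorphism $S_0$ with $S_0(y,a_i+z)=g_{ij}(y,z)$ on $Y_j\times B_{\varrho+1}$, and let $K\geq\max\{2,\Lip(S_0)/L\}$.
Take a smooth $\chi$ with $0<\chi'\leq1$, $\chi(t)=t$ for $t\leq\varrho$ and $\chi(t)=t/K$ for $t\geq K(\varrho+1)$.
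Define a diffeomorphism $\Psi$ of $\R^k$ by $\Psi(Ka_i+z)=a_i+\chi(|z|)z/|z|$ for $|z|\leq K(\varrho+1)$, and by $\Psi(z)=z/K$ elsewhere.
At every point, either $\D\Psi=I_k/K$, or $\|\D\Psi\|\leq1$ and $\Psi$ takes its value in some $a_i+B_{\varrho+1}$.
For $n=0$, we use only those $i$ for which an embedding is given, and $S=S_0\circ\Psi$ is the required map.

For $n>0$, we localize in $y$.
Enlarge the $Y_j$ slightly before choosing $S_0$, and take smooth cutoffs $\beta_j\colon\R^n\to[0,1]$ that equal $1$ on the original balls and are supported in the enlarged ones.
Near $Ka_i$, replace $\chi(t)$ by $\beta(y)\chi(t)+(1-\beta(y))t/K$, where $\beta$ is the sum of those $\beta_j$ for which $g_{ij}$ is given.
This defines diffeomorphisms $\Psi_y$ with $\|\D\Psi_y\|\leq1$.
Wherever $\D\Psi_y\neq I_k/K$, the point $(y,\Psi_y(z))$ lies in a set on which $S_0$ is given by some $g_{ij}$.
So $S(y,z)=S_0(y,\Psi_y(z))$ has the asserted properties.
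\end{proof}

\paragraph{Noisy Measurements}
For noisy problems, we use conditional INNs \cite{Ard19}, which receive $\theta=(y,\sigma)$ as an additional input.

\begin{corollary}\label{cor:cond}
Let $(\mu_\theta)$ be a tame family with $k=d\geq2$.
For $\eps\in(0,1/3)$ and $L\geq2$, there are $r\leq C\cR(\eps,L)$ means $m_i\in\R^d$, independent of $\theta$, and for each $\theta$ weights $p_i(\theta)$ and a diffeomorphism $T_\theta$ of $\R^d$ such that
\[
\Lip(T_\theta^{-1})\leq L\qquad\text{and}\qquad W_1\Bigl(\mu_\theta,\,(T_\theta^{-1})_\#\sum_{i=1}^rp_i(\theta)\mathcal N(m_i,I_d)\Bigr)\leq\eps.
\]
With translates of $\lambda_d$ as components, this holds with $L=1$ and $r\leq C$ for every $\eps$.
\end{corollary}
\begin{proof}
The probability measures on $[0,1]^d$ are totally bounded in $W_1$, so it suffices to treat finitely many $\theta$.
For each of them, take $G_i$ and $p_i$ from Theorem~\ref{thm:gauss}.
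After reflecting $z_1$ if necessary, each $G_i$ preserves orientation.
Choose $\varrho$ with $\int_{|z|>\varrho}|z|\dx\gamma_d\leq\eps/L$.
Apply Lemma~\ref{lem:glue} with $n=0$ and one $K$ for all these $\theta$, and set $T_\theta^{-1}=S$ and $m_i=Ka_i$.
The maps $S(m_i+\cdot)$ and $G_i$ agree on $B_\varrho$ and differ by at most $2L|z|$ elsewhere.
Hence the error is at most $C\eps$, and we rescale $\eps$.
The logistic case follows in the same way from Theorem~\ref{thm:logistic}.
\end{proof}

\paragraph{Exact Measurements}
For $Y=f(X)$, we obtain the model of \cite{Ard18,HN}, in which one map $T=(T_y,T_z)$ represents both the forward process and the posterior.

\begin{corollary}\label{cor:inn}
Let $X$ and $Y=f(X)$ be as in Example~\ref{ex:tame}, where $\D f$ has rank $n<d$ almost everywhere, and let $k=d-n$.
For $\eps\in(0,1/3)$ and $L\geq2$, there are $r\leq C\cR(\eps,L)$ means $m_i$, piecewise constant weights $p_i(y)$ and a diffeomorphism $T\colon\R^d\to\R^n\times\R^k$ with the following property.
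If $Z$ given $Y=y$ has the law $\sum_ip_i(y)\mathcal N(m_i,I_k)$, then
\[
\sup_{y\in\R^n}\Lip\bigl(T^{-1}(y,\cdot)\bigr)\leq2L\qquad\text{and}\qquad\bigl\|P_{(Y,X)}-P_{(Y,T^{-1}(Y,Z))}\bigr\|_{\mathrm{TV}}\leq\eps.
\]
In particular, $P(T_y(X)\neq Y)\leq\eps$ and $\|P_{(Y,T_z(X))}-P_{(Y,Z)}\|_{\mathrm{TV}}\leq\eps$.
With logistic components, this holds with $L=1$ and $r\leq C$ for every $\eps$.
\end{corollary}
\begin{proof}
We work in an open subanalytic set of full $P_X$-measure on which $w$ is positive and analytic and $f$ is an analytic submersion.
By the coarea formula, $Y$ has a density $\pi$, namely the normalizing constant of the posterior $\mu_y$.
Choose $\varrho$ with $\gamma_k(B_\varrho)\geq1-\eps$.

Let $y_0$ be a Lebesgue point of $\pi$ with $0<\pi(y_0)<\infty$, and take $G_i,A_i,p_i$ for $\mu_{y_0}$ from Theorem~\ref{thm:gauss}.
Let $g_i(y,z)$ be the image of $G_i(z)$ under the time-one flow of the vector field $\D f^{\mathrm T}(\D f\,\D f^{\mathrm T})^{-1}(y-y_0)$, so that $f(g_i(y,z))=y$.
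For small balls $Y_0$ around $y_0$, the $g_i$ are embeddings near $Y_0\times B_{\varrho+1}$ with disjoint images and $\|\D_zg_i\|\leq2L$.
After a reflection of $z_1$, they preserve orientation.
The density $\rho_i=(w\circ g_i)|\det\D g_i|$ is continuous, and $\rho_i(y_0,z)=\pi(y_0)\mu_{y_0}(A_i)\phi(z)$ by the coarea formula, where $\phi$ is the density of $\gamma_k$.
Therefore, all sufficiently small $Y_0$ satisfy
\[
\sum_i\int_{Y_0\times B_\varrho}\min\bigl\{\rho_i(y,z),\,\pi(y)p_i\phi(z)\bigr\}\dx y\dx z\geq(1-3\eps)P_Y(Y_0).
\]
By Vitali's covering theorem, finitely many disjoint balls of this kind have total $P_Y$-measure at least $1-\eps$.
On each of them, we use the weights belonging to its center, and elsewhere arbitrary constant weights.
Let $T^{-1}=S$ and $m_i=Ka_i$ be given by Lemma~\ref{lem:glue}.
Push the minima above forward under $(y,z)\mapsto(y,g_i(y,z))$ and add them up.
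The resulting measure has mass at least $1-4\eps$ and is dominated by both joint laws.
Rescaling $\eps$ finishes the proof, and the logistic case is the same.
\end{proof}

\begin{Remark}
The distance between the means in these corollaries is not explicit, because we extended the $G_i$ invertibly within the same dimension.
Without this requirement, distances of order $\sqrt{\log(1/\eps)}$ suffice.
Indeed, let $\gamma_k(B_\varrho)\geq1-\eps$ and $|m_i-m_j|\geq2\varrho+\sqrt d$ for $i\neq j$.
As the $G_i$ take values in $[0,1]^d$, the map $m_i+z\mapsto G_i(z)$, $z\in B_\varrho$, is $L$-Lipschitz.
By Kirszbraun's theorem, it extends to an $L$-Lipschitz generator $G$, whose total variation error is at most $2\eps$.
With padding, $(z,z')\mapsto(z,G(z)+\eps z')$ is an invertible coupling block.
\end{Remark}

\begin{Remark}\label{rem:y}
Our bounds concern the latent variable, which is where the explosion in \cite{HN} takes place.
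No comparable bound holds in the measurement.
For $f(x)=x^2$ on $[0,1]$, the noiseless posterior is $\delta_{\sqrt y}$.
Suppose that $S(y,z)$ is $L$-Lipschitz in $y$ and has $W_1$-error at most $\eps\leq1/(4r)$ for all $y$, with $r$ fixed components.
For each $y$, some component has mean distance at most $\eps$ from $\sqrt y$.
Two of the points $y=(4\eps j)^2$, $j=0,\dots,r$, share such a component, which gives $L\geq1/(8\eps r^2)$.
\end{Remark}

\section{Conclusions}\label{sec:con}
Mixture latent distributions stabilize the latent direction of INNs for every tame inverse problem, uniformly in the measurement and the noise level.
With Gaussian components, the worst-case price is exactly of order $\cR(\eps,L)$, and with logistic components it is constant.
The lower bound shows that components are needed not only to separate modes, but also to follow the tails of a posterior.

These are existence results, and they do not say that training finds the maps or that a particular architecture realizes them with the same Lipschitz constant.
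Our constants come from the preparation theorem and are not explicit.
They must grow with the dimension, as a quadratic forward map can produce $2^d$ separated modes.
It would be interesting to know whether they are polynomial in the degree of $f$ for fixed $d$, as is the case for the parametrization of sets \cite{BN}.
Priors with unbounded support and an empirical comparison of logistic and Gaussian mixtures are further natural next steps.

\end{document}
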